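# Computing the Chvátal rank in the 0/1 cube is PSPACE-complete, even for a facet of the acyclic coloring polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that deciding whether a polytope in $[0,1]^n$, or a valid inequality for its integer hull, has Chvátal rank at most a given number is PSPACE-complete. For every fixed $\varepsilon>0$, the Chvátal rank and the split rank are PSPACE-hard to approximate within a factor $n^{1-\varepsilon}$. This holds even for a facet-inducing inequality of the acyclic coloring polytope with five colors. For the Chvátal rank the exponent cannot be raised unless the polynomial hierarchy collapses. Indeed, a factor $O(n\log n)$ can be achieved within that hierarchy, and in polynomial time for facets of full-dimensional integer hulls. For general polytopes in the cube, approximation remains NP-hard up to the factor $n^{2-\varepsilon}$.

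**Mathematics Subject Classification.** 90C10, 90C60, 05C15.

**Keywords.** Chvátal rank, split rank, disjunctive rank, acyclic coloring, PSPACE.

## 1. Introduction

A proper vertex coloring of a graph $G$ is *acyclic* if every cycle receives at least three colors, and $\chi_A(G)$ denotes the least number of colors in such a coloring. Braga, Delle Donne and Marenco [4] gave an integer programming model for this parameter and found six families of facets of the associated polytope. Braga and Marenco [5] then studied the disjunctive rank of these families and introduced the disjunctive anti-rank. Their proofs rest on a simple description of the relaxations produced by the Balas–Ceria–Cornuéjols (BCC) operator [2]. They closed by proposing the study of the Chvátal rank, and warned that it might be difficult.

The *Chvátal rank* [10] of a valid inequality is the number of rounds of Chvátal–Gomory cuts needed to derive it. It is the classical measure of the complexity of an inequality, and it has been estimated for many combinatorial polytopes, one family at a time. For polytopes in $[0,1]^n$ it is $O(n^2\log n)$ [17], and it can be $\Omega(n^2)$ [21].

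Less is known about computing it. Eisenbrand [16] proved that testing membership in the first Chvátal closure is coNP-complete. Cornuéjols, Lee and Li [15] proved that testing this closure for emptiness is NP-hard, even inside the cube. Analogous results for the split closure appear in [7, 20]. All of these results concern a single round. To our knowledge, neither rank was known to be hard beyond the polynomial hierarchy.

In this work we determine the complexity of the Chvátal rank for polytopes in $[0,1]^n$ given by a system of inequalities. The exact problem is PSPACE-complete (Corollary 4.5). For approximation we obtain the following picture, where $\varepsilon>0$ is fixed and rank $0$ is counted as $1$.

| Factor | Complexity | Reference |
|---|---|---|
| $n^{1-\varepsilon}$ | PSPACE-hard | Theorem 4.4 |
| $O(n\log n)$ | within the polynomial hierarchy | Theorem 4.7 |
| $n^{2-\varepsilon}$ | NP-hard | Theorem 4.9 |
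| $O(n^2\log n)$ | trivial | [17] |

The first row also holds for the split rank. It holds even for the inequality "at least four colors are used" in the model of [4] with five colors, on graphs for which this inequality induces a facet. Thus the difficulty anticipated in [5] is inherent in the model. For facets of full-dimensional integer hulls the transition is abrupt: the factor $n^{1-\varepsilon}$ is PSPACE-hard, whereas one linear program gives the factor $O(n\log n)$. For comparison, we show that for explicit systems the disjunctive anti-rank is NP-complete and the disjunctive rank is $\Sigma_2^p$-complete.

The PSPACE-hardness proof goes through the depth of decision trees that find a falsified clause, also known as resolution depth. Chan [8] proved that computing this depth exactly is PSPACE-complete, and hardness within additive constants for the underlying pebble games appears in [9]. These results do not suffice here, because the passage to cutting planes loses a constant factor. We obtain a nearly linear multiplicative gap from formulas asserting that an exponentially large game strategy fits into a small expander. The use of a pigeonhole argument to make a large object appear small is inspired by Atserias and Müller [1]. Other borrowed ideas are credited where they are used.

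Section 2 introduces the operators and two basic lemmas. Section 3 encodes formulas into facets of the acyclic coloring polytope. Section 4 contains the complexity results, and Section 5 lists open problems.

## 2. The Chvátal and split operators

Let $L=\{x: Ax\le b\}\subseteq[0,1]^n$ with $n\ge2$, where the system is integral and includes the bounds $0\le x\le 1$. Let $P=\operatorname{conv}(L\cap\mathbb Z^n)$. The *Chvátal closure* and the *split closure* [14] of $L$ are

$$L'=\bigcap_{\pi\in\mathbb Z^n}\Big\{x:\pi x\le\big\lfloor\max_{y\in L}\pi y\big\rfloor\Big\},\qquad S(L)=\bigcap_{(\pi,\pi_0)\in\mathbb Z^{n+1}}\operatorname{conv}\{x\in L:\pi x\notin(\pi_0,\pi_0+1)\},$$

with $\emptyset'=\emptyset$. Their iterates are denoted by $L^{(k)}$ and $S^k(L)$. Both operators are monotone, and $P\subseteq S^k(L)\subseteq L^{(k)}$.

**Definition 2.1.** The *Chvátal rank* of an inequality valid for $P$ is the least $k$ such that it is valid for $L^{(k)}$. The Chvátal rank of $L$ is the least $k$ with $L^{(k)}=P$. The *split rank* is defined likewise from $S^k(L)$.

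If $P=\emptyset$, the rank of $L$ is that of the inequality $0\le-1$. To *approximate* a rank $r$ within a factor $\rho$ is to output a number between $r$ and $\rho\max\{r,1\}$. We use the following known facts.

**Theorem 2.2.**

(i) [22, Chap. 23] *Each $L^{(k)}$ is a rational polytope, and $K^{(k)}=L^{(k)}\cap K$ for every face $K$ of $L$.*

(ii) [17] *The Chvátal rank of $L$ is $O(n^2\log n)$.*

(iii) [22, Chap. 10] *$P$ is described by integral inequalities of encoding length polynomial in $n$.*

For $L\ne\emptyset$, the *excess* of an inequality $\pi x\le\pi_0$ is $\max_{x\in L}\pi x-\pi_0$. The next lemma is the classical reduction of multipliers modulo one (see [13, 22]), in which we also keep track of the excess.

**Lemma 2.3.** *Let $L\neq\emptyset$, and let $\beta$ be the largest absolute value of an entry of $(A,b)$. Then $L^{(k)}$ is the solution set of a finite system of integral inequalities $\pi x\le\pi_0$ such that*

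(i) *all entries of $(\pi,\pi_0)$ have absolute value at most $n^k\beta$;*

(ii) *the excess is at most $(n+1)^k$;*

(iii) *if $k\geq1$, then $\pi x<\pi_0+1$ holds on $L^{(k-1)}$.*

*Proof.* For $k=0$ take $Ax\le b$. Suppose that the system for $L^{(k)}$ is given. If $L^{(k)}=\emptyset$, we keep it. Otherwise let $\pi\in\mathbb Z^n$. A basic optimal dual solution gives at most $n$ inequalities $\pi^ix\le\pi^i_0$ of the system and multipliers $\lambda_i\ge0$ with $\pi=\sum\lambda_i\pi^i$ and $\max_{L^{(k)}}\pi x=\sum\lambda_i\pi_0^i$. Put $\mu_i=\lambda_i-\lfloor\lambda_i\rfloor$ and consider

$$\Big(\sum\mu_i\pi^i\Big)x\le\Big\lfloor\sum\mu_i\pi^i_0\Big\rfloor.\tag{2.1}$$

This inequality is integral and satisfies (iii) for $k+1$, so it is valid for $L^{(k+1)}$. Its entries are bounded by $n^{k+1}\beta$, and its excess is at most $n(n+1)^k+1\le(n+1)^{k+1}$. Adding to it $\lfloor\lambda_i\rfloor$ times the $i$-th inequality, for every $i$, gives the cut defined by $\pi$. Hence the old system and the finitely many inequalities (2.1) describe $L^{(k+1)}$. □

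A *branching tree* is a binary tree in which each internal node fixes a variable to $0$ or $1$. Each leaf thus defines a possibly empty face of $L$. The tree *proves* an inequality if the inequality is valid on all these faces. The following lemma adapts the face argument of [11, 17] to such trees.

**Lemma 2.4.** *Suppose that a branching tree of depth at most $d$ proves the integral inequality $\pi x\le\pi_0$, and that $\pi x\le\pi_0+\gamma$ holds on $L$ for an integer $\gamma\ge0$. Then $\pi x\le\pi_0$ has Chvátal rank at most $2(d+\gamma)$.*

*Proof.* We use induction on $d+\gamma$. The rank is $0$ if $\gamma=0$ or the tree is a single leaf. Otherwise, let the root branch on $x_j$ and put $k=2(d+\gamma-1)$.

By induction, $\pi x\le\pi_0+1$ holds on $L^{(k)}$. By induction and Theorem 2.2(i), $\pi x\le\pi_0$ holds at all points of $L^{(k)}$ with $x_j\in\{0,1\}$. Hence the face $K=\{x\in L^{(k)}:\pi x=\pi_0+1\}$ satisfies $0<x_j<1$, which gives $L^{(k+1)}\cap K=K'=\emptyset$. Thus $\pi x<\pi_0+1$ on $L^{(k+1)}$, and $\pi x\le\pi_0$ on $L^{(k+2)}$. □

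Lower bounds will be transferred by affine maps $\phi$ with integer coefficients. Since the preimage of a split under such a map is a split,

$$\phi(Q)\subseteq L\quad\text{implies}\quad\phi(S^k(Q))\subseteq S^k(L)\ \text{ for all }k.\tag{2.2}$$

## 3. Formulas and facets of the acyclic coloring polytope

Let $G=(V,E)$ be a connected graph and let $\mathcal T=\{1,\dots,5\}$. The model of [4] has a binary variable $x_{vc}$ for giving color $c$ to vertex $v$, and a binary variable $w_c$ for using color $c$. Its constraints are

$$\sum_{c\in\mathcal T}x_{vc}=1\qquad(v\in V),\tag{3.1}$$

$$x_{uc}+x_{vc}\le w_c\qquad(uv\in E,\ c\in\mathcal T),\tag{3.2}$$

$$\sum_{v\in\mathbf C}(x_{vc}+x_{vc'})\le|\mathbf C|-1\qquad(\mathbf C\text{ a cycle},\ c\ne c').\tag{3.3}$$

Let $L(G,\mathcal T)$ be the set of points of the unit cube satisfying (3.1)–(3.3), and let $P(G,\mathcal T)$ be its integer hull. We study the inequality

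$$\sum_{c\in\mathcal T}w_c\ge4.\tag{3.4}$$

A *3-CNF formula* has clauses with one, two or three literals on distinct variables. For any CNF formula $F$, let $Q(F)$ be the set of points of the unit cube at which the literals of each clause sum to at least $1$. Here the literal $\bar z$ has value $1-z$.

**Definition 3.1.** Let $F$ be an unsatisfiable 3-CNF formula. Its *depth* $D(F)$ is the least depth of a decision tree on its variables in which the answers leading to each leaf falsify a clause.

The formula $F^\oplus$ is obtained by replacing each variable $\xi$ by the sum modulo two of a pair $\xi',\xi''$ of new variables. A clause on $j$ variables becomes $2^j$ clauses on $2j$ variables, one for each assignment to its pairs that falsifies it.

Parity substitution was used to turn depth into a cutting-plane lower bound by Fleming *et al.* [18]. We need a version for split cuts, which we prove by the half-integral point method of [6, 11].

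**Lemma 3.2.** *If $k<D(F)$, then $S^k(Q(F^\oplus))\ne\emptyset$.*

*Proof.* Write $Q=Q(F^\oplus)$. For a partial assignment $\rho$ to the variables of $F$, let $D(\rho)$ be the number of further queries needed, in the worst case, to falsify a clause. A point *represents* $\rho$ if the pairs of assigned variables are binary with the prescribed parities, and all other coordinates equal $1/2$. We show that if $D(\rho)>k$, then every point $z$ representing $\rho$ lies in $S^k(Q)$.

Let $k=0$. Then $\rho$ falsifies no clause. Each clause of $F^\oplus$ either has two literals of value $1/2$, or is fully assigned and satisfied. So $z\in Q$.

Now let $D(\rho)>k+1$, so that $z\in S^k(Q)$, and let $\pi$ be an integer vector. It suffices to write $z$ as a convex combination of points of $S^k(Q)$ on which $\pi$ takes integer values. This is immediate if $\pi z\in\mathbb Z$.

Otherwise $\pi z\in\frac12+\mathbb Z$, and $\pi_{\xi'}+\pi_{\xi''}$ is odd for some unassigned $\xi$. Some value of $\xi$ extends $\rho$ to an assignment $\rho'$ with $D(\rho')>k$. The two ways of giving the pair this parity produce two points of $S^k(Q)$ with midpoint $z$. At both, the value of $\pi$ differs from $\pi z$ by half an odd integer, so it is an integer. □

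**Definition 3.3.** The graph $H_F$ has *thick* and *plain* edges, and consists of the following parts.

- The *core* has vertices $o,t,f$, and vertices $z,\bar z$ for every variable $z$ of $F^\oplus$. The sets $\{o,t,f\}$ and $\{o,z,\bar z\}$ are triangles of thick edges.
- Each clause $\ell_1\vee\dots\vee\ell_r$ of $F^\oplus$, where $2\le r\le6$, has its own *clause cycle* $a_0b_0a_1b_1\dots a_rb_r$ of plain edges. Thick edges join every $b_j$ to $t$ and $f$, join $a_0$ to $t$, and join $a_j$ to $\bar\ell_j$ for $j\ge1$.

The graph $G_F$ arises by replacing each thick edge by three paths of length two, as in [12]. The inner vertices of these paths are the *middle vertices*.

For a clause $C$ of $F^\oplus$, let $G_C$ be the subgraph formed by $o,t,f$, the cycle of $C$, both vertices of each variable of $C$, and the middle vertices between them. Its size is bounded by an absolute constant.

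**Lemma 3.4.** *Let $F$ be an unsatisfiable 3-CNF formula.*

(i) *In an acyclic coloring of $G_C$ with at most three colors, declare a variable $z$ true when the vertex $z$ has the color of $t$. Then $C$ is satisfied.*

(ii) *We have $\chi_A(G_F)=4$, and (3.4) induces a facet of $P(G_F,\mathcal T)$.*

*Proof.* (i) The ends of a thick edge have different colors. Otherwise two of its three middle vertices would share a color and close a two-colored 4-cycle. Hence $z$ and $\bar z$ have the colors of $t$ and $f$ in some order. Also, each $b_j$ has the color of $o$, $a_0$ has the color of $f$, and $a_j$ has the color of $\ell_j$. The clause cycle needs a third color, so some $\ell_j$ has the color of $t$.

(ii) Since $F^\oplus$ is unsatisfiable, part (i) gives $\chi_A(G_F)\ge4$, so (3.4) is valid.

Call a map from the vertices of $H_F$ to $\{1,2,3,4\}$ *tame* if each clause cycle is properly colored with at least three colors, and each monochromatic thick edge is $tf$ or some $z\bar z$. Extend a tame map to $G_F$ as follows. The middle vertices of a monochromatic edge get the three other colors. Every other middle vertex gets any color missing from its two neighbors.

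The extension is acyclic. A two-colored cycle avoids the middle vertices of the second kind, so it is a clause cycle or lies within a single thick edge, and both cases are excluded.

We claim that for each vertex $v$ of $G_F$ there are two acyclic 4-colorings that differ only at $v$. Start from the tame map that gives color $2$ to $o$ and all $b_j$, color $1$ to the rest of the core, color $3$ to all $a_0$, and color $4$ to the other $a_j$. For $v$ in $H_F$, choose a pair of colors according to the following cases.

(1) If $v\in\{o,f\}$, choose $\{1,2\}$.

(2) If $v=t$, recolor $f$ with $3$ and choose $\{2,3\}$.

(3) If $v$ is a literal, recolor $o$ with $4$ and choose $\{1,4\}$.

(4) If $v$ is on a clause cycle, recolor that cycle. Give color $2$ to the vertices at odd distance from $v$, and use both $3$ and $4$ on the $r\geq 2$ remaining vertices other than $v$. Choose $\{1,2\}$.

In each case, the neighbors of $v$ in $H_F$ have colors in the chosen pair, and giving $v$ either of the two other colors yields a tame map. The middle vertices adjacent to $v$ can be colored from the chosen pair. This proves the claim for $v$. In these colorings, each middle vertex adjacent to $v$ has two admissible colors, which proves the claim for middle vertices too. In particular, $\chi_A(G_F)=4$.

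Suppose now that $\alpha x+\eta w=\alpha_0$ holds on the face induced by (3.4). By the claim and by permuting colors, $\alpha_{vc}$ does not depend on $c$. Subtracting multiples of (3.1), we may assume $\alpha=0$. Then any four of the five entries of $\eta$ sum to $\alpha_0$, so the equation is a multiple of $\sum w_c=4$. The face is proper, since all $w_c$ may equal $1$. Hence it is a facet. □

**Theorem 3.5.** *For every unsatisfiable 3-CNF formula $F$, the split rank and the Chvátal rank of (3.4) with respect to $L(G_F,\mathcal T)$ lie between $D(F)$ and $4D(F)+O(1)$.*

*Proof.* We first prove the upper bound. Branch on the variables $w_c$ and $x_{tc}$. Stop if (3.4) holds, or if (3.1) fails at $t$. Otherwise let $c^*$ be the color of $t$. Follow an optimal decision tree for $F$, reading each variable $z$ of $F^\oplus$ as $x_{zc^*}$. After at most $2D(F)$ branchings, a clause $C$ of $F^\oplus$ is falsified.

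Now branch on all assignment variables of $G_C$. By Lemma 3.4(i), all resulting faces are empty. So a tree of depth $2D(F)+O(1)$ proves (3.4), and Lemma 2.4 applies with $\gamma=4$.

For the lower bound, color $G_F$ from a binary assignment to the variables of $F^\oplus$:

- The vertices $t,f,o$ get colors $1,2,3$, respectively.
- True literals get color $1$ and false literals get color $2$.
- Each $b_j$ gets color $3$, each $a_0$ gets color $2$, and $a_j$ gets the color of $\ell_j$.
- Each middle vertex gets the color in $\{1,2,3\}$ missing from its neighbors.

Put $w=(1,1,1,0,0)$. Each coordinate of the resulting vector is of the form $0$, $1$, $z$ or $1-z$. So the construction defines an affine map $\phi$ with integer coefficients.

For every binary assignment the coloring is proper, and every cycle through a middle vertex has three colors. The remaining cycles are the clause cycles, and these contain the colors $2$ and $3$. By convexity, the image of the whole cube therefore satisfies all constraints, except possibly (3.3) for a clause cycle and the colors $2,3$. That constraint reads $\ell_1+\dots+\ell_r\ge1$.

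Thus $\phi(Q(F^\oplus))\subseteq L(G_F,\mathcal T)$. By (2.2) and Lemma 3.2, $S^k(L(G_F,\mathcal T))$ contains a point with $\sum w_c=3$ whenever $k<D(F)$. □

## 4. Complexity of the ranks

Unless stated otherwise, $L$ is given by an explicit system. The relaxation $L(G,\mathcal T)$ is given by the graph $G$. In the algorithms we assume $L\neq\emptyset$, since otherwise all ranks are $0$.

### 4.1. An algorithm in polynomial space

**Theorem 4.1.** *The Chvátal rank of $L\subseteq[0,1]^n$, and that of any rational inequality valid for $P$, can be computed in polynomial space. The same holds for $L(G,\mathcal T)$.*

*Proof.* We test recursively whether an inequality, strict or not, holds on $L^{(k)}$. For $k=0$ this is linear programming. For $k\ge1$, it holds if and only if it is implied by at most $n+1$ integral inequalities $\pi^ix\le\pi^i_0$, with entries bounded by $n^k\beta$, such that $\pi^ix<\pi^i_0+1$ holds on $L^{(k-1)}$. Sufficiency follows from the definition of the closure. Necessity follows from Lemma 2.3 and Helly's theorem.

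We enumerate all such tuples and test their members recursively, reusing space. By Theorem 2.2(ii) we may assume $k=O(n^2\log n)$. So the depth of the recursion and the space used at each level are polynomial. The rank of $L$ is the largest rank of a valid inequality within the size bound of Theorem 2.2(iii), and these inequalities can be enumerated in polynomial space.

For $L(G,\mathcal T)$ only the case $k=0$ changes. At a nonnegative point satisfying (3.1), separating (3.3) amounts to finding a shortest cycle for the nonnegative vertex weights $1-x_{vc}-x_{vc'}$. Hence the ellipsoid method applies [22, Chap. 14]. □

### 4.2. Hardness for factors below $n$

We use the expanders of Gabber and Galil [19]. For every perfect square $N$, they are explicit bipartite graphs of degree at most five, with both sides $[N]=\{1,\dots,N\}$. Every left set $X$ has at least $(1+\kappa(1-|X|/N))|X|$ neighbors, where $\kappa>0$ is an absolute constant.

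Composing such a graph with itself a constant number of times gives, in polynomial time, a bipartite graph $\Gamma$ of degree at most a constant $\Delta$ such that

$$|\Gamma(X)|\ge3|X|\quad\text{whenever }|X|\le2s,\qquad\text{where }s=\lfloor N/12\rfloor.\tag{4.1}$$

We assume $s\ge1$. The next lemma is a variant of the matching game used in proof complexity, see [3].

**Lemma 4.2.** *There is a strategy for answering up to $s$ adaptive queries to right vertices of $\Gamma$, with answers in $\{\bot\}\cup([N]\times\{0,1\})$, with the following properties. Repeated queries get the same answer. Whenever all vertices of $\Gamma(x)$ have been queried, both $(x,0)$ and $(x,1)$ occur among their answers.*

*Proof.* After $j$ queries we maintain a left set $M$ and a right set $U$. Answers have been fixed exactly on $U$, and the following conditions hold.

(a) $U$ contains $\Gamma(M)$ and all queried vertices, $|M|\le s$, and $|U|\le2|M|+j$.

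(b) For $x\in M$, both $(x,0)$ and $(x,1)$ are answers of vertices in $\Gamma(x)$.

(c) $|\Gamma(X)\setminus U|>2|X|$ for every nonempty $X$ disjoint from $M$ with $|X|\le s$.

Initially $M=U=\emptyset$. By (c), every $x\notin M$ has an unqueried neighbor, so these conditions imply the lemma.

Let $y$ be the $j$-th query, with $j\le s$. If $y\in U$, return its answer. Otherwise answer $\bot$ and add $y$ to $U$. Condition (c) now holds with $\ge$ in place of $>$.

Choose an inclusion-maximal set $X$, possibly empty and disjoint from $M$, with $|M\cup X|\le2s$ and $|\Gamma(X)\setminus U|\le2|X|$. By (4.1),

$$3|M\cup X|\le|\Gamma(M\cup X)|\le|U|+2|X|\le2|M\cup X|+j.$$

Hence $|M\cup X|\le s$. By Hall's theorem, the pairs in $X\times\{0,1\}$ can be matched bijectively, along edges, to the vertices of $\Gamma(X)\setminus U$. Fix these pairs as the answers, add $X$ to $M$, and add $\Gamma(X)$ to $U$.

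Conditions (a) and (b) hold. If a set $X'$ violated (c), then $X\cup X'$ would contradict the maximality of $X$. □

Consider a quantified formula

$$\Phi=\forall u_1\exists v_1\cdots\forall u_m\exists v_m\ \varphi(u_1,v_1,\dots,u_m,v_m),$$

where $\varphi$ is a 3-CNF formula. Deciding whether $\Phi$ is true is PSPACE-complete [23]. By adding dummy variables, we may assume that $m$ is large and that $\varphi$ has at most $m$ clauses.

**Theorem 4.3.** *Given $\Phi$ and a perfect square $N$ with $12\le N<2^m$, one can construct in time polynomial in $m$ and $N$ an unsatisfiable 3-CNF formula $F$, with at least $N$ variables and with $O(m^2N)$ variables and clauses, such that*

(1) *$D(F)=O(m^2)$ if $\Phi$ is false;*

(2) *$D(F)=\Omega(N)$ if $\Phi$ is true.*

*Proof.* We use *nodes* $(i,y)$ with $0\le i\le m$ and $y\in[N]$. The nodes of layer $0$ are labeled by the empty word. For $i\ge1$, the label of $(i,y)$ is either $\bot$ or a word in $\{0,1\}^{2i}$. It is stored in $2i+1$ Boolean variables, one of which says whether the label is a word. We impose the following conditions.

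- For $i<m$ and $x\in[N]$: if $(i,x)$ is labeled by a word $\sigma$, then for each $u\in\{0,1\}$ there is $y\in\Gamma(x)$ such that the label of $(i+1,y)$ is a word beginning with $\sigma u$.
- For $y\in[N]$: if $(m,y)$ is labeled by a word, then this word satisfies $\varphi$.

Each condition involves at most $\Delta+1$ nodes and is computed by its own circuit with $O(m)$ gates of fan-in at most two. The formula $F$ has the label variables and one variable for each gate. Its clauses say that every gate is computed correctly and every output gate has value $1$. Each clause contains a gate variable of its circuit. The size bounds follow.

If all conditions held, then each of the $2^m$ vectors $(u_1,\dots,u_m)$ would occur in a label of layer $m$. Since $N<2^m$, the formula $F$ is unsatisfiable.

**Case I: $\Phi$ is false.** Fix a winning strategy of the universal player, and start at the node $(0,1)$. At a node labeled by a word $\sigma$, query the $O(m)$ label and gate variables of its condition. Either a clause is falsified, or the condition holds.

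In the latter case, if the layer is below $m$, move to a neighbor whose label begins with $\sigma u$, where $u$ is the move prescribed by the strategy. A word reached in layer $m$ falsifies $\varphi$, so a clause is falsified there at the latest. Thus $D(F)=O(m^2)$.

**Case II: $\Phi$ is true.** Fix a winning strategy of the existential player. We answer queries by running a separate copy of the strategy of Lemma 4.2 for each layer $i\ge1$.

To determine the label of $(i,y)$, submit $y$ to the $i$-th copy. If the answer is $\bot$, the label is $\bot$. If the answer is $(x,u)$, determine recursively the label of $(i-1,x)$. If that label is $\bot$, the label of $(i,y)$ is also $\bot$. If it is a word $\sigma$, the label of $(i,y)$ is $\sigma uv$, where $v$ is the reply of the existential strategy. We encode $\bot$ by zeros.

Labels never change, and determining one label uses at most one query in each copy. A query to a label variable is answered by determining that label. A query to a gate is answered by determining all labels involved in its condition and evaluating the gate. In this way we can answer $\lfloor s/(\Delta+1)\rfloor$ queries.

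Suppose that all variables of some clause have been queried. Then all labels involved in its condition have been determined, and the gates have their correct values. A condition of the first kind holds by Lemma 4.2. A condition of the second kind holds because every word follows the winning strategy. So the clause is satisfied, and $D(F)>\lfloor s/(\Delta+1)\rfloor$. □

We can now prove the main result.

**Theorem 4.4.** *Fix $0<\varepsilon<1/2$. For each of the following types of input, it is PSPACE-hard to distinguish Chvátal rank at most $n^\varepsilon$ from split rank at least $n^{1-\varepsilon}$:*

(1) *a polytope in $[0,1]^n$ without integer points, defined by clauses with at most six literals;*

(2) *a polytope $L\subseteq[0,1]^n$ with full-dimensional integer hull, and a facet-inducing inequality of that hull;*

(3) *an $n$-vertex graph $G$ for which (3.4) induces a facet of $P(G,\mathcal T)$, the rank being that of (3.4).*

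*Proof.* Apply Theorem 4.3 with $N=m^{2a}$, for a fixed integer $a>1/\varepsilon$. For large $m$ we have $N<2^m$. For each type we construct an input with $N\le n=O(m^2N)$ whose two ranks lie between $D(F)$ and $4D(F)+O(1)$.

For (1), take $Q(F^\oplus)$. The lower bound is Lemma 3.2. The upper bound is Lemma 2.4 for the inequality $0\le-1$, with $d=2D(F)$ and $\gamma=1$.

For (2), add two variables $y_1,y_2\in[0,1]$, and add $y_1+y_2$ to the left-hand side of every clause inequality of $Q(F^\oplus)$. Since $F^\oplus$ is unsatisfiable, the integer hull is the part of the cube with $y_1+y_2\ge1$. It is full-dimensional, and this inequality induces a facet. The lower bound follows from (2.2) with $z\mapsto(z,0,0)$. The upper bound follows from Lemma 2.4, branching first on $y_1$ and $y_2$.

For (3), take $G_F$ and use Lemma 3.4 and Theorem 3.5.

If $\Phi$ is false, both ranks are $O(m^2)$, which is at most $n^\varepsilon$ for large $m$. If $\Phi$ is true, both are $\Omega(m^{2a})$. This is at least $n^{1-\varepsilon}$ for large $m$, because $(2a+2)(1-\varepsilon)<2a$. □

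The split rank never exceeds the Chvátal rank, and the number of variables in (3) is $5n+5$. Since $\varepsilon$ is arbitrary, in all three cases both ranks are PSPACE-hard to approximate within any fixed power less than one of the number of variables. Together with Theorem 4.1, we obtain the following.

**Corollary 4.5.** *It is PSPACE-complete to decide, given $L\subseteq[0,1]^n$ and $k$, whether $L$ has Chvátal rank at most $k$. It is also PSPACE-complete to decide whether a given inequality is valid for $L^{(k)}$, and to decide whether (3.4) is valid for $L(G,\mathcal T)^{(k)}$.*

### 4.3. Approximation within $O(n\log n)$

Lemma 2.3 shows that the excess grows by a factor of at most about $n$ in each round. We now prove a converse. It uses the halving argument of Eisenbrand and Schulz [17], stopped when the excess, rather than the coefficients, becomes small.

**Lemma 4.6.** *Let $j\geq0$ be an integer. An integral inequality that is valid for $P$ and has excess at most $2^j$ has Chvátal rank at most $4n(j+1)$.*

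*Proof.* Let the inequality be $\pi x\le\pi_0$. Put $\pi^i=\lfloor\pi/2^i\rfloor$, componentwise, and $\pi^i_0=\lfloor\pi_0/2^i\rfloor$. Since $x\ge0$, each $\pi^ix\le\pi_0^i$ is valid for $P$. Hence it is proved by the complete branching tree of depth $n$.

On $L$ we have $\pi^jx\le\pi_0/2^j+1<\pi^j_0+2$. By Lemma 2.4, the $j$-th inequality has rank at most $2(n+2)\le4n$.

If the $(i+1)$-th inequality holds on $L^{(k)}$, then on $L^{(k)}$ we have

$$\pi^ix\le2\pi^{i+1}x+n\le\pi_0^i+n.$$

By Lemma 2.4 applied to $L^{(k)}$, the $i$-th inequality holds on $L^{(k+4n)}$. The lemma follows by descending induction on $i$. □

**Theorem 4.7.** *Let $L\subseteq[0,1]^n$.*

(1) *If $P$ is full-dimensional, the Chvátal rank of a given facet-inducing inequality can be approximated within $O(n\log n)$ in polynomial time.*

(2) *In general, the Chvátal rank of $L$, and that of a given valid inequality, can be approximated within $O(n\log n)$ in polynomial time with an oracle from the polynomial hierarchy.*

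*Proof.* Let $r$ be the rank in question. In each case we compute an integer $j\ge0$ with

$$r\le4n(j+1)\qquad\text{and}\qquad j\le\lceil r\log_2(n+1)\rceil,\tag{4.2}$$

and we output $4n(j+1)$.

(1) Scale the inequality so that $\pi$ has coprime integer entries. Then $\pi_0$ is an integer, since the facet contains an integer point. Let $j\ge0$ be least such that the excess is at most $2^j$. Lemma 4.6 gives the first bound in (4.2).

The inequality also induces a facet of the full-dimensional polytope $L^{(r)}$. So the system of Lemma 2.3 contains a positive multiple of it, and the multiplier is an integer. Hence the excess is at most $(n+1)^r$, which gives the second bound.

(2) Let $R=O(n^2\log n)$ be the bound in Theorem 2.2(ii). For a valid inequality, let $j\geq 0$ be least such that it is implied by at most $n+1$ integral inequalities that are valid for $P$, have entries bounded by $n^R\beta$, and have excess at most $2^j$. Lemma 4.6 gives the first bound in (4.2). Lemma 2.3 and Helly's theorem give the second.

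For a given $j$, the existence of such inequalities is a $\Sigma_2^p$ property. Indeed, validity for $P$ is in coNP, and the other requirements are checked by linear programming.

For the rank of $L$, take the maximum of $j$ over the valid inequalities within the size bound of Theorem 2.2(iii). This adds one quantifier. □

### 4.4. Hardness for factors below $n^2$

Rothvoß and Sanità [21] proved their quadratic bound by following a point as it approaches a knapsack inequality with random weights. A deterministic reduction needs explicit weights and a short description. We follow their scheme with weights built from primes, at the cost of a logarithmic factor.

**Lemma 4.8.** *For large $k$, one can construct in time polynomial in $k$ a polytope $K$ in a unit cube of dimension between $k$ and $O(k\log k)$, given by two inequalities besides the bounds, whose Chvátal rank is $\Omega(k^2\log k)$.*

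*Proof.* Let $p_1,\dots,p_{4k}$ be the first $4k$ primes. We define a weight vector $a\in\mathbb Q^r$, with $r=O(k\log k)$, consisting of $4k$ blocks. Block $i$ has a *head* coordinate $h_i$ of weight $1$, and two coordinates of weight $2^j/p_i$ for each $0\le j\le\lfloor\log_2p_i\rfloor$.

A *relation* is a vector $d\in\{-1,0,1\}^r$ with $ad=0$. For $u\in\mathbb Z^r$, let $\omega(u)\geq0$ be the maximum of $ud$ over all relations. We claim that

$$|u_{h_1}|\le k!-k\quad\text{implies}\quad\omega(u)\ge\min\{k,|u_{h_1}|\}.\tag{4.3}$$

Suppose that $\omega(u)<k$. Relations with disjoint supports can be added with arbitrary signs. So there are no $k$ relations with disjoint supports that are all non-orthogonal to $u$. In particular, fewer than $k$ blocks contain a relation non-orthogonal to $u$. Call the other blocks *good*.

In a good block, the two coordinates of weight $2^j/p_i$ have equal entries in $u$, and these entries double with $j$. The relation given by the binary expansion of $p_i$ then shows that $p_i$ divides $u_{h_i}$.

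Likewise, a maximal family of disjoint pairs of heads with different entries in $u$ has fewer than $k$ pairs. The remaining heads share one entry $\lambda$, and more than $k$ of them lie in good blocks. Hence $\lambda=0$ or $|\lambda|\ge k!$. Since $|u_{h_1}-\lambda|\le\omega(u)<k$, the hypothesis of (4.3) forces $\lambda=0$. Then $\omega(u)\ge|u_{h_1}|$, which proves the claim.

Now define

$$K=\{(x,x',y)\in[0,1]^{2r+1}:\ a(x-x')\le2y,\ \ a(x-x')\le2-2y\}.$$

Its integer hull $K_I$ satisfies $a(x-x')\le0$. Put $\psi(d)=\big(\frac{\mathbf 1+d}2,\frac{\mathbf 1-d}2,\frac12\big)$. If $d$ is a relation with positive and negative parts $d^+$ and $d^-$, then $\psi(d)\in K_I$. Indeed, it is the midpoint of $(d^+,d^-,0)$ and $(\mathbf 1-d^-,\mathbf 1-d^+,1)$.

Let $\theta_j=(1+2/k)^{-j}$ and $q_j=\psi(\theta_je_{h_1})$. Then $q_0\in K$, and no $q_j$ lies in $K_I$. We show by induction that $q_j\in K^{(j)}$ as long as $k/\theta_j\le k!-k$.

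Let $\pi$ be an integer vector. There is $u\in\mathbb Z^r$ with $\pi\psi(d)=\pi\psi(0)+ud/2$ for all $d$. Consider the following cases.

(1) If $\theta_ju_{h_1}\ge k$, then $\pi q_{j-1}-\pi q_j=\theta_ju_{h_1}/k\ge1$.

(2) If $\theta_ju_{h_1}<k$, then $\theta_ju_{h_1}\le\omega(u)$. This is clear for $u_{h_1}\le0$, and follows from (4.3) otherwise. So $\pi q_j\le\max_{K_I}\pi$, which is an integer.

In both cases $\pi q_j\le\lfloor\max_{K^{(j-1)}}\pi\rfloor$, as required. The induction continues while $(1+2/k)^j\le(k-1)!-1$, that is, for $\Omega(k^2\log k)$ steps. □

**Theorem 4.9.** *For every fixed $0<\varepsilon<1$, it is NP-hard to distinguish polytopes in $[0,1]^n$ of Chvátal rank at least $n^{2-\varepsilon}$ from those of Chvátal rank at most $n^\varepsilon$.*

*Proof.* Given a 3-CNF formula $F$ with $m$ variables, take $k=m^{\lceil 2/\varepsilon\rceil}$ and $L=Q(F)\times K$. Then $k\le n=O(k\log k)$.

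If $F$ is unsatisfiable, Lemma 2.4 shows that $L^{(2m+2)}=\emptyset$. If $F$ is satisfiable, fixing a satisfying assignment defines a face of $L$ that is a copy of $K$. By Theorem 2.2(i), the rank of $L$ is then $\Omega(k^2\log k)$. For large $m$, these bounds give the stated gap. □

### 4.5. The disjunctive rank and anti-rank

For a set $\mathbb A$ of variables, the BCC operator yields the convex hull $P_{\mathbb A}(L)$ of the points of $L$ that are binary on $\mathbb A$ [2]. The *disjunctive rank* of a valid inequality is the least size of a set $\mathbb A$ for which it holds on $P_{\mathbb A}(L)$. If this rank is positive, the *anti-rank* [5] is the largest size of a set for which it fails.

**Proposition 4.10.** *Given an explicit system for $L$, an inequality valid for $P$ but not for $L$, and an integer $k$, it is NP-complete to decide whether the anti-rank is at least $k$. It is $\Sigma_2^p$-complete to decide whether the disjunctive rank is at most $k$.*

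*Proof.* Failure on $P_{\mathbb A}(L)$ is certified by a binary assignment to $\mathbb A$ and checked by linear programming. This gives both upper bounds. In both reductions below, $P=\emptyset$ and the inequality is $0\le-1$.

Let $F$ have $m$ variables and three literals in each clause. For $L=Q(F)\times\{1/2\}$, the anti-rank is at least $m$ exactly when $F$ is satisfiable.

For the rank, let $\varphi(u,v)$ be a CNF formula with $u,v\in\{0,1\}^m$. It is $\Sigma_2^p$-complete to decide whether $\varphi(u,\cdot)$ is unsatisfiable for some $u$ [23]. Add the clause $u_1\vee\bar u_1$.

Give each literal of a variable $u_i$ its own value in $[0,1/2]$. Give the literals of $v_i$ the values $v_i\in[0,1]$ and $1-v_i$. For each of the $2m$ variables, introduce $2m+1$ nonnegative *escape variables*, each bounded above by the values of both of its literals. For each clause, require that the values of its literals, plus all escape variables, sum to at least $1/2$. The added clause excludes all integer points.

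Let $|\mathbb A|\le2m$. Suppose that $\mathbb A$ omits some $v_i$, or both literals of some $u_i$. Set these to $1/2$, together with one of their escape variables outside $\mathbb A$, and set everything else to $0$. This shows that $P_{\mathbb A}(L)\ne\emptyset$.

Otherwise, $\mathbb A$ consists of all $v_i$ and one literal of each $u_i$. Declare these literals false, which defines an assignment $u$. At points binary on $\mathbb A$, the false literals of $u$ and all escape variables vanish, while the true literals of $u$ may equal $1/2$. So $P_{\mathbb A}(L)=\emptyset$ exactly when $\varphi(u,\cdot)$ is unsatisfiable. Taking $k=2m$ completes the reduction. □

## 5. Conclusions and open problems

For explicit systems in the unit cube, the anti-rank, the disjunctive rank and the Chvátal rank are complete for NP, $\Sigma_2^p$ and PSPACE, respectively. Unless NP equals PSPACE, neither upper nor lower bounds on the Chvátal rank have short certificates in general, even for facets of the acyclic coloring polytope.

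The results also bear on the question, raised in [5], of how a rank relates to the strength of an inequality. For a facet of a full-dimensional integer hull in the cube, written with coprime integer coefficients, the largest violation over the relaxation determines the Chvátal rank up to a factor $O(n\log n)$. Unless the polynomial hierarchy collapses, no measure computable within it determines this rank up to a factor $n^{1-\varepsilon}$.

The following questions remain open.

- For the split rank we have proved only hardness. Can it be computed in polynomial space for polytopes in the cube?
- Outside the cube, the Chvátal rank can be exponential in the input length, and Theorem 4.1 does not apply. What is the complexity for arbitrary rational polytopes?
- Does Theorem 4.4 have an analogue for the edge relaxation of the stable set polytope, or for the subtour relaxation of the traveling salesman polytope?
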